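# The Cost of a Deep Cut in the Homogeneous Self-Dual Cutting Plane Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the worst-case cost of recentering after a deep cut in the implemented method of Mitchell, Andersen, Roos and Terlaky. With $n$ columns and parameter $w$, one cut whose embedded form is violated by at most $dw$ costs $\Theta(n\ln(1+d)+\ln(1/w))$ damped Newton steps. It costs $\Theta(\sqrt n\ln(1+\sqrt d)+\ln(1/w))$ steps if feasibility and centering may be weighted separately. The lower bounds hold for every step rule that keeps the complementarity products above a fixed fraction of $w$. They assume $n\ge C$, $w\le n^{-C}$ and $C/n\le d\le\min\{1/w,\exp(2^{\sqrt n})\}$, where $C$ depends only on that fraction.

## 1 Overview

- Recentering after deep cuts
- The homogeneous model after a round of cuts
- Upper bounds in terms of the depth
- A folded linear program
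- Matching lower bounds for one cut
- Conclusions

## 2 Introduction

- Mitchell, Andersen, Roos and Terlaky [7] give two cutting plane methods based on the homogeneous model [12].
  - The first adds **central cuts**, and recenters in $O(1)$ Newton steps.
  - The second, which they implemented, adds **deep cuts**. It holds the parameter $w$ fixed, gives each new column the values $x_j=w$, $s_j=1$, and applies an infeasible primal-dual Newton method.
- No bound is given for the second restart. The authors observe three or four steps on average, and many more after very deep cuts.
- We ask **how far the recentering theorem can be extended**. We measure the violation of a cut in units of $w$ and call the result its depth $d$.

Table 1 gives the answer for one cut.

| Steps | $d\le2$ | $d\ge2$ |
|---|---|---|
| Damped Newton | $nd$ | $n\ln d$ |
| Separate weights on feasibility and centering | $\sqrt{nd}$ | $\sqrt n\ln d$ |

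Table 1: **Worst-case order of the number of steps**, under the assumptions of Theorem 2. Add $\ln(1/w)$ to each entry.

- The cost grows as a power of the depth until the violation reaches $w$. After that it grows logarithmically.
- No condition number appears in the bounds.
- The slow examples occur in runs of the algorithm from its own starting point (Theorem 3).

### Earlier work

- For analytic centers, $O(1)$ steps suffice after a cut that is shallow relative to a Dikin ellipsoid [5], and $O(p\ln(p+1))$ steps suffice after $p$ central cuts [6].
- The warm start estimates in [13] depend on the size of the perturbation and on conditioning. Other warm starts for the homogeneous model are studied in [3, 9]. We know of no earlier bound for the restart in [7].
- Classical lower bounds include $\Omega(n^{1/3})$ for long-step methods [10], nearly $\sqrt n$ for path following [4], and exponential bounds for data of exponential length [1]. They concern reducing the duality gap of one fixed problem, and do not involve the depth of a cut.
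- Our example borrows several ideas:
  - the folding of Ben-Tal and Nemirovski [2], here with hyperbolic rotations;
  - weighted sums of iterated tent maps, as in [11];
  - redundant constraints that slow down a method, as in [4];
  - counting the segments of a polygonal path, as in [1].

## 3 The homogeneous model after a round of cuts

Consider the pair

$$\min\{c^Tx: Ax=b,\ x\ge0\}\quad(\mathbf P)\qquad\qquad\max\{b^Ty:A^Ty\le c\}\quad(\mathbf D).$$

The $n$ columns $a_j$ of $A$ consist of old columns $I$, which have full row rank, and $p\ge1$ new columns $J$. Write $e$ for a vector of ones and $\circ$ for the componentwise product.

Fix a **level** $w\in(0,1]$. Put $X=x-we$, $S=s-we$ and $T=t-w$. We work with the system

$$AX=bT,\qquad A^Ty+S=cT+\lambda\rho,\qquad b^Ty-c^TX=\kappa-w,\tag{1}$$

where $\lambda\in[0,1]$ and the residual $\rho$ is defined below. For $\lambda=0$ these are the equations of problem (AC′) in [7]. (We read the $c^Tx$ on the right of its third equation as $c^Te$, in agreement with the model (HLP) there.)

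- Let $z=(x,t)$, $\sigma=(s,\kappa)$ and $N=n+1$. All iterates have $z,\sigma>0$.
- The **proximity measure** is $\delta=\frac12\|u-u^{-1}\|$, where $u_i=\sqrt{z_i\sigma_i/w}$.
- An **approximate center** has $\lambda=0$ and $\delta<1/4$.

### The restart

Take an approximate center $(\tilde x,\tilde y,\tilde s,\tilde t,\tilde\kappa)$ for the columns $I$, and append $x_j=w$, $s_j=1$ for $j\in J$. This leaves $\delta$ unchanged. Define the **violation**

$$v_j=a_j^T\tilde y-c_j(\tilde t-w)-w,\qquad j\in J.$$

Thus $-v_j$ is the slack that (1) would assign to column $j$ if $\lambda$ were zero. The cuts have **depth at most $d$** if $|v_j|\le dw$ for all $j\in J$.

The restart point satisfies (1) with $\lambda=1$, where $\rho_j=1+v_j$ on $J$ and $\rho_j=0$ on $I$.

### Properties of (1)

Let $f=\rho^TX/w$, so that $f=0$ at the restart point.

1. By skew symmetry, any two solutions satisfy
$$(z-z')^T(\sigma-\sigma')=(\lambda-\lambda')\rho^T(x-x').\tag2$$
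2. One solution is $z'=\sigma'=we$, $y'=0$, $\lambda'=0$. Hence
$$\lambda f+e^T(z+\sigma)=z^T\sigma/w+Nw.\tag3$$
3. If $\delta<1/4$, then $\|u-e\|\le1/2$ and $1/2\le u_i^2\le2$ for all $i$.

### Newton steps

A **Newton step** has a centering weight $\alpha\in[0,1]$ and a feasibility weight $\eta$. It moves to the solution of (1) with parameter $\lambda-\eta\in[0,1]$ for which

$$\sigma\circ\Delta z+z\circ\Delta\sigma=\alpha(we-z\circ\sigma).\tag4$$

This square linear system is nonsingular, by (2) and the rank assumption. The step is **damped** if $\eta=\alpha\lambda$. A damped step is the usual infeasible primal-dual step of length $\alpha$ towards the center at level $w$.

## 4 Upper bounds in terms of the depth

Let $\Delta f$ be the change of $f$ in a step. If the full step $(\alpha,\eta)=(1,\lambda)$ has $\eta\Delta f\le1/4$, take it and **STOP**. Otherwise use one of two rules.

- **Rule A:** take the damped step with $\lambda\Delta f=1/4$.
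- **Rule B:** take $\alpha=1$ and $\eta\in(0,\lambda)$ with $\eta\Delta f=1/4$.

Both steps exist by continuity. They are found from a linear or quadratic equation in one variable.

**Theorem 1** *After $p$ cuts of depth at most $d$, Rule A reaches an approximate center in*
$$O\big(n\ln(1+d)+p\ln(N/w)\big)$$
*steps, and Rule B reaches one in*
$$O\big(\sqrt n\ln(1+\sqrt d)+\sqrt p\ln(N/w)\big)$$
*steps. The constants are absolute.*

*Proof.* We may assume $d\ge1/N$.

**The iterates stay centered.** (This is a standard estimate; compare [8].) Put $d_z=u\circ\Delta z/z$ and $d_\sigma=u\circ\Delta\sigma/\sigma$. By (4) and (2),
$$d_z+d_\sigma=\alpha(u^{-1}-u),\qquad d_z^Td_\sigma=-\eta\Delta f.$$
Every step has $\eta\Delta f\le\alpha/4$. The positive entries of $d_z\circ d_\sigma$ sum to at most $\|d_z+d_\sigma\|^2/4$. So $\delta<1/4$ gives
$$\|d_z\circ d_\sigma\|_1\le2\alpha^2\delta^2+\eta\Delta f\le3\alpha/8.$$
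The new value of $u^2$ is therefore $(1-\alpha)u^2+\alpha(e+E)$ with $\|E\|_1\le3/8$. At a fraction $a$ of the step it is $(1-a\alpha)u^2+a\alpha(e+aE)>0$, so $z$ and $\sigma$ stay positive.

The quantity $4\delta^2=\sum_i(u_i^2+u_i^{-2}-2)$ is convex in $u^2$. At $e+E$ it is at most $9/40$. Hence $\delta<1/4$ is preserved.

**Three bounds on $f$.** Every step before the last increases $f$. So $f\ge0$ at all iterates before the final one, and (3) gives
$$\lambda f\le3N,\qquad f\le4N(1+dw)/w.\tag5$$

Next apply (2) to the current point and the restart point. The old pairs contribute at most $w\sum_i(u_i-\tilde u_i)^2\le w$ to its left side. Rearranging,
$$\sum_{j\in J}(x_j-w)(\lambda\rho_j-v_j)\le w+\sum_{j\in J}x_js_j\le3pw.$$
If $\lambda\ge4dw$, then $\rho_j\in[3/4,5/4]$ and $\lambda\rho_j-v_j\in[3\lambda/4,5\lambda/4]$. It follows that
$$\lambda f\le8p\qquad\text{whenever }\lambda\ge4dw.\tag6$$

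**Counting.** Let $\lambda_*=w\min\{1,d\}/(1+dw)$. Cover $(\lambda_*,1]$ by intervals $(a/2,a]$ with $a=1,\frac12,\frac14,\dots$.

Suppose $\lambda f\le\Phi$ at the iterates in one interval. The steps that begin and end there raise $f$ by at most $2\Phi/a$ in total, and lower $\lambda$ by at most $a/2$. Under Rule A there are at most $8\Phi$ of them. Under Rule B there are at most $2\sqrt\Phi$, by the Cauchy-Schwarz inequality. At most one more step leaves the interval.

- There are $O(\ln(N/w))$ intervals with $a\ge8dw$. By (6) we can take $\Phi=8p$.
- There are $O(\ln(2+d))$ other intervals, since $\min\{1,8dw\}/\lambda_*\le9\max\{1,d\}$. By (5) we can take $\Phi=64N\min\{1,d\}$.
- The steps beginning in $[0,\lambda_*]$ are counted in the same way, using $\lambda_*f\le4N\min\{1,d\}$.

Finally, $\min\{1,d\}\ln(2+d)=\Theta(\ln(1+d))$ and $\min\{1,\sqrt d\}\ln(2+d)=\Theta(\ln(1+\sqrt d))$. ∎

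## 5 A folded linear program

Fix integers $k,\ell\ge3$. Put $R=\exp(2^{k+1})$ and $\omega_i=2^{k-i}$. The variables are
$$q=(r,h_1,\dots,h_k,g_1,\dots,g_\ell).$$
Define the affine functions $P_0=(r+1)/2$, $Q_0=(r-1)/2$ and
$$P_i=P_{i-1}\cosh\omega_i-h_i\sinh\omega_i,\qquad Q_i=h_i\cosh\omega_i-P_{i-1}\sinh\omega_i .$$
Write $P=P_k$ and $g_0=Q_k$. For every $\psi$,
$$P_i\cosh\psi-Q_i\sinh\psi=P_{i-1}\cosh(\psi+\omega_i)-h_i\sinh(\psi+\omega_i).\tag7$$

- The **fold pairs** of constraints are $h_i\mp Q_{i-1}\ge0$, for $1\le i\le k$.
- The **tent pairs** are $g_i+P\mp2g_{i-1}\ge0$, for $1\le i\le\ell$.
- Let $\xi(q)$ be the vector of these $2(k+\ell)$ slacks. Call $q$ feasible if $\xi(q)\ge0$.
- The **objective** is
$$\zeta(q)=4P-\sum_{i=1}^\ell\pi_ig_i,\qquad\pi_i=4^{-i}\big(1-(3/4)^{\ell+1-i}\big).$$

A feasible point has $g_i\ge-P$ for $i\ge1$, so $\zeta\le5\max\{P,0\}$.

### Tight points

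Let $q^\dagger(r)$ be obtained by giving each $h_i$, and then each $g_i$, its least feasible value.

Let $\tau(a)=2|a|-1$. The iterate $\tau^j$ takes the values $1$ and $-1$ alternately on the grid of spacing $2^{1-j}$ in $[-1,1]$.

If $r=\exp(2\theta)$, then at the tight point
$$(P_i,Q_i)=\sqrt r\,(\cosh\theta_i,\sinh\theta_i),\qquad\theta_0=\theta,\quad\theta_i=|\theta_{i-1}|-\omega_i.$$
Hence $\theta_k=\tau^k(\theta/2^k)$. We record the consequences.

- $P^\dagger(r)\ge1$ for $r\ge1$, and $P^\dagger(2R)\le3\sqrt R$.
- $\zeta(q^\dagger(1))\ge11/3$, because $|g_i|\le P$ there.
- As $\theta$ runs through the even integers in $[0,2^k]$, the ratio $g_0^\dagger/P^\dagger$ alternates between $\pm\tanh1$. Note that $\tanh1>3/4$.

### Multipliers

Call $\mu\ge0$ a **multiplier vector** if $\zeta(q)+\mu^T\xi(q)$ depends on $r$ alone. Write this function as $L_0+L_1r$. Setting the coefficients of $g_\ell,\dots,g_1,h_k,\dots,h_1$ to zero prescribes the sum of each pair of multipliers in terms of the later pairs.

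**Lemma 1** *However the sums of the later pairs are split into nonnegative parts:*

1. *The sum $M_i$ prescribed for tent pair $i$ lies in $[3^{\ell-i}4^{-\ell-1},\,2\pi_i]$.*
2. *The sum prescribed for each fold pair lies in $[1,R]$.*

*Every multiplier vector has $L_0,L_1\in[\frac32R^{-1/2},\,R^2/4]$.*

*Proof.* The coefficient of $g_i$ gives $|M_i-\pi_i|\le2M_{i+1}$, with $M_{\ell+1}=\pi_{\ell+1}=0$. Since $\pi_i-4\pi_{i+1}=3^{\ell-i}4^{-\ell-1}$, part 1 follows by backward induction.

The objective and the tent terms now add up to $(4+\sum_iM_i)P_k-aQ_k$, where $|a|\le2M_1\le1$. Write this as $\nu_k(P_k\cosh\psi_k-Q_k\sinh\psi_k)$. Then $3\le\nu_k\le5$ and $|\psi_k|\le\omega_k-\frac12$.

Suppose we have such an expression at level $i$. By (7), fold pair $i$ must have sum $\nu_i\sinh(\psi_i+\omega_i)$. Adding its two terms gives an expression at level $i-1$ with
$$\nu_{i-1}\cosh\psi_{i-1}=\nu_i\cosh(\psi_i+\omega_i),\qquad|\psi_{i-1}|\le\psi_i+\omega_i\le\omega_{i-1}-\tfrac12 .$$
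So $\nu_i\le\nu_{i-1}\le\nu_i\exp(2\omega_i)$. Every $\nu_i$ and every fold sum is thus at most $5\exp(2^{k+1}-2)\le R$. Every fold sum is at least $3\sinh\frac12>1$. Finally, $L_0$ and $L_1$ equal $\frac12\nu_0\exp(\pm\psi_0)$. ∎

### Nearly complementary points

**Lemma 2** *Let $q$ be feasible with first coordinate $r\le r'$, and let $q^\dagger=q^\dagger(r')$. Then $P^\dagger-P\ge\frac34|g_0^\dagger-g_0|$. If $r=r'$ and $\mu$ is a multiplier vector, then*
$$2\max\{P^\dagger-P,\ |g_0^\dagger-g_0|\}\le\mu^T\xi(q).$$

*Proof.* Let $\Delta$ denote the value at $q^\dagger$ minus the value at $q$. We claim that
$$\Delta P_i\cosh\psi\ge\Delta Q_i\sinh\psi\qquad\text{for }|\psi|\le\omega_i.$$
For $i=0$ this holds because $\Delta P_0=\Delta Q_0\ge0$. The induction step follows from (7), since $\Delta h_i\le|\Delta Q_{i-1}|$ and $0\le\psi+\omega_i\le\omega_{i-1}$. Taking $i=k$ and $\psi=\pm1$ proves the first statement.

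Now let $r=r'$. Define $q'$ by $h_i'=h_i^\dagger$ and $g_i'=g_i+2^i|\Delta g_0|$, with the same $r$. This point is feasible, and
$$\zeta(q')-\zeta(q)\ge4\Delta P-|\Delta g_0|\ge2\max\{\Delta P,|\Delta g_0|\}.$$
Also $\zeta(q')\le L_0+L_1r=\zeta(q)+\mu^T\xi(q)$. ∎

**Lemma 3** *Let $q$ be feasible with $P>0$. Let $\mu$ be a multiplier vector with $\mu_j\xi_j(q)\le4^{-\ell}P/16$ for all $j$. If $\tau^{\ell-1}(g_0/P)=\pm1$, then the slacks of the last tent pair satisfy*
$$g_\ell+P\mp2g_{\ell-1}\le P/2,\qquad g_\ell+P\pm2g_{\ell-1}\ge2P.$$

*Proof.* Let $E_i$ be the smaller slack of tent pair $i$. Then $M_iE_i\le4^{-\ell}P/8$, so Lemma 1 gives $E_i\le3^{i-\ell}P/2$. Also $g_i/P=\tau(g_{i-1}/P)+E_i/P$. Since $\tau$ is 2-Lipschitz,
$$|g_{\ell-1}/P-\tau^{\ell-1}(g_0/P)|\le\tfrac12\sum_{i<\ell}2^{\ell-1-i}3^{i-\ell}\le\tfrac12 .$$
Hence $\pm g_{\ell-1}\ge P/2$. The two slacks are $E_\ell$ and $E_\ell+4|g_{\ell-1}|$. ∎

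## 6 Matching lower bounds for one cut

Fix $\gamma\in(0,1/2]$. A **$\gamma$-sequence** is a sequence of Newton steps from the restart point to a point with $\lambda=0$, all of whose iterates satisfy $z_i\sigma_i\ge\gamma w$.

The weights may be chosen with full knowledge of the problem, and the last point need not be centered. Rules A and B both produce $\gamma$-sequences.

**Theorem 2** *There is a constant $C$, depending only on $\gamma$, with the following property. Let*
$$n\ge C,\qquad0<w\le n^{-C},\qquad C/n\le d\le\min\{1/w,\exp(2^{\sqrt n})\}.$$
*Then there is a linear program with $n-1$ old columns and one cut such that, from every approximate center for the old columns at level $w$:*

1. *The violation of the cut satisfies $0<v\le dw$.*
2. *Every $\gamma$-sequence has $\Omega(\sqrt n\ln(1+\sqrt d)+\ln(1/w))$ steps.*
3. *Every $\gamma$-sequence of damped steps has $\Omega(n\ln(1+d)+\ln(1/w))$ steps.*

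*The implied constants depend only on $\gamma$.*

The cut will drive $r$ from about $R$ to about $1$. On the way, the slacks of the last tent pair must exchange sizes many times.

### Parameters

Choose a large constant $k_0=k_0(\gamma)$, and then a large $C$.

- Let $k$ be the largest integer greater than $k_0$ with $\exp(2^{k+1})\le d^{1/C}$. If there is none, let $k=k_0$.
- Put
$$n_0=\min\Big\{n,\frac{nd}{110R^3}\Big\},\qquad\epsilon=\frac{300}{\gamma^3n_0},\qquad\ell=\Big\lfloor\log_4\frac1{80\epsilon}\Big\rfloor .$$

If $k>k_0$, then $n_0=n$ and $k\le\sqrt n$. If $k=k_0$, then $R$ is a constant and $n_0\ge C/(110R^3)$. In both cases, a large $C$ makes $\ell$ as large as we wish and gives
$$(k+\ell)\epsilon\le\tfrac1{100},\qquad2^k=\Omega(\ln(2+d)),\qquad4^\ell=\Omega(n\min\{1,d\}).\tag8$$

Call a quantity **negligible** if its absolute value is at most $\sqrt w\,(nR)^{O(1)}$, with an absolute constant in the exponent. Write $\approx$ for equality up to a negligible quantity. We have $nR\le w^{-2/C}$. So for large $C$, negligible quantities are smaller than each of the finitely many inverse powers of $nR$ with which they are compared below.

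### The example

Put $\chi=n_0w$ and $\vartheta=100R^2\chi/n$. Problem (D) has variables $(q_0,q)$. It maximizes $\chi(\zeta(q)+R^2q_0)$, with the constant term dropped. Table 2 lists its columns.

| Columns | Slack $c_j-a_j^Ty$ |
|---|---|
| fold and tent pairs | $\sqrt\chi\,\xi_j(q)$ |
| aux | $-\vartheta q_0$ |
| top | $\vartheta(R-r-q_0)$ |
| cut | $\vartheta(1-r-q_0)$ |
| padding | $1$ |

Table 2: **The columns of the example**

There are $n_{\rm pad}=n-2(k+\ell)-3\ge0.98n$ padding columns. The old columns have full row rank, since the constraints introduce the variables one at a time. By (1), each padding column has $s_j=t$.

**Lemma 4** *An approximate center for the old columns has $T\le1.1$ at every level in $(0,1]$, and $T\ge0.9$ at level $w$.*

*Proof.* The old system has $n$ complementary pairs. At level $w'$, identity (3) gives $n_{\rm pad}t\le(\sqrt n+\frac12)^2+nw'$. Hence $t-w'\le1.1$.

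For the lower bound we use an optimal pair of the old problem, as in [12]. Let $y^*=(0,q^\dagger(R))$, with slack vector $s^*$. By Lemma 1 there is a multiplier vector $\mu$ supported on the active constraints. Let $x^*$ equal $\sqrt\chi\mu$ on the pairs, $\chi L_1/\vartheta$ on top, $\chi(R^2-L_1)/\vartheta$ on aux, and $0$ on the padding.

These solutions are feasible and complementary, with $e^Tx^*\approx n/100$ and $e^Ts^*\approx n_{\rm pad}$. System (1) gives $X^Ts^*+S^Tx^*+\kappa-w=0$. Therefore
$$\frac{w(\sqrt{n_{\rm pad}}-\frac12)^2}{t}\le\sum_{\rm padding}x_j\le w(e^Ts^*+e^Tx^*+1).$$
So $t\ge0.95$ and $T\ge0.9$. ∎

### Estimates along the path

Join the iterates of a $\gamma$-sequence by line segments, and call the result the **path**.

**Lemma 5** *Every point of the path satisfies $\gamma w/2\le z_i\sigma_i\le w/\gamma$.*

*Proof.* At a fraction $a$ of a step, the product is at least $((1-a)^2+a^2)\gamma w$.

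Let $\Pi$ be the product at the start of the step. By (4) and the arithmetic-geometric mean inequality, the product at fraction $a$ is at most $\Pi\big(1+\frac{a\alpha}2(w/\Pi-1)\big)^2$. This is at most $\Pi$ if $\Pi\ge w$, and at most $w^2/\Pi\le w/\gamma$ otherwise. Initially $\Pi\le2w\le w/\gamma$. ∎

Consider a point of the path with $T\ge R^{-2}$. We **normalize** it. Let $D_j=\sqrt\chi$ on the pairs, and $D_j=\vartheta$ on aux, top and cut. Put
$$\bar x_j=\frac{D_jx_j}{\chi T},\qquad\bar s_j=\frac{s_j}{D_jT},\qquad(q_0,\hat q)=\frac yT,$$
and let $r$ be the first coordinate of $\hat q$. The dual equations in (1) give $\bar s_j\approx\xi_j(\hat q)$ on the pairs. They also give $s_{\rm aux}=w-\vartheta Tq_0$ and
$$\bar s_{\rm top}=\bar s_{\rm aux}+R-r,\qquad\bar s_{\rm cut}=\bar s_{\rm aux}+1-r+\frac{\lambda\rho_{\rm cut}}{\vartheta T}.\tag9$$
The primal equations show that $\bar x$ satisfies the conditions on a multiplier vector up to negligible errors. We remove the errors on the pairs in two passes.

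- Going forward, raise each $h_i$ and $g_i$ just enough to satisfy its pair. This gives a feasible $q$ with the same $r$, depending continuously on the point.
- Going backward, rescale each pair of entries of $\bar x$ to its prescribed sum. This gives a multiplier vector $\mu$.

A fold level amplifies errors by a factor $O(\exp\omega_i)$, and a tent level by $O(1)$. The total amplification is $(nR)^{O(1)}$. With Lemma 1, this gives
$$q\approx\hat q,\qquad\mu_j/\bar x_j\approx1,\qquad\bar x_{\rm top}+\bar x_{\rm cut}\approx L_1,\qquad\bar x_{\rm aux}\approx R^2-L_1.\tag{10}$$
From now on $P$, $g_0$, $\xi$ and $\zeta$ are evaluated at $q$. Let $Z=\max\{\zeta,1\}$.

**Lemma 6** *At every point of the path, $T\ge1/R$, $Z\le15\sqrt R$ and $\bar s_{\rm aux}\le1$. All products $\bar x_j\bar s_j$ and $\mu_j\xi_j$ are at most $\epsilon Z$.*

*Proof.* The path starts with $T\ge0.9$. By continuity, it is enough to prove the statements at points with $T\ge R^{-2}$.

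Let $s^\dagger\ge0$ be the slack vector of the feasible point $y^\dagger=(0,q^\dagger(1))$ of (D). By (1),
$$\kappa-w+X^Ts^\dagger=b^Ty-Tb^Ty^\dagger=\chi T\big(\zeta(\hat q)-\zeta(q^\dagger(1))+R^2q_0\big).$$
Here $e^Ts^\dagger\approx n_{\rm pad}$ and $\zeta(\hat q)-\zeta(q^\dagger(1))\le\zeta$. Since $s_{\rm aux}>0$, we also have $\chi TR^2q_0\le nw/100$. Using Lemma 5,
$$\frac{\gamma nw}{4t}\le\sum_{\rm padding}x_j\le2nw+\chi T\zeta .$$
If $t\le\gamma/16$, this yields $T^2\zeta\ge\gamma/9$, because $\chi\le nw$. Otherwise $T\ge\gamma/17$. In either case
$$T^2Z\ge\gamma^2/289.\tag{11}$$
Thus $\bar x_j\bar s_j\le1/(\gamma n_0T^2)\le289Z/(\gamma^3n_0)$. Together with (10), this proves both product bounds.

By (10) and Lemma 1, $\bar x_{\rm aux}\ge R^2/2$. So $\bar s_{\rm aux}\le2\epsilon Z/R^2$. By (9), $r\le R+\bar s_{\rm aux}$. Hence
$$\zeta\le L_0+L_1r\le R^3/2+\epsilon Z/2.$$
It follows that $Z\le R^3$, and then that $r\le2R$.

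Lemma 2 now gives $P\le P^\dagger(2R)\le3\sqrt R$. So $Z\le15\sqrt R$ and $\bar s_{\rm aux}\le1$. Finally, (11) gives $T\ge1/R$ when $k_0$ is large. ∎

### Proof of Theorem 2

**The start.** Here $x_{\rm cut}=w$, so $\bar x_{\rm cut}$ is negligible and $\bar x_{\rm top}\ge R^{-1/2}$. By Lemma 6,
$$\bar s_{\rm top}\le15\epsilon R\le(R-1)/10.$$
In particular $r\ge0.9R$. The violation is
$$v=\vartheta T(R-1)-s_{\rm top}.\tag{12}$$
Lemma 4 therefore gives
$$0.8\,\vartheta(R-1)\le v\le1.1\,\vartheta(R-1).\tag{13}$$
So $0<v/w\le110R^3n_0/n\le d$. This proves part 1, and shows that $\rho_{\rm cut}>0$.

**Points with $r\le R/2$.** Here $\bar s_{\rm top}\ge R/2$, so $\bar x_{\rm top}\le30\epsilon R^{-1/2}$. By (10), $\bar x_{\rm cut}\ge R^{-1/2}$, and so $\bar s_{\rm cut}\le R/2$. Also $x_{\rm cut}>w$, so $f>0$. Then (3) and Lemma 5 give $t\le4/\gamma\le R$. From (9) and Lemma 6,
$$\vartheta/R\le\lambda\rho_{\rm cut}\le\vartheta R^2\qquad\text{whenever }3\le r\le R/2.\tag{14}$$

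**The end.** At $\lambda=0$, (9) gives $r\le2$. The previous paragraph then gives $s_{\rm cut}\le\vartheta R^2\le\sqrt w$, whereas initially $s_{\rm cut}=1$.

In one step, (4) shows that $x_{\rm cut}$ grows by a factor of at most $2/\gamma$. The product $x_{\rm cut}s_{\rm cut}$ is multiplied by at least $\gamma^2$. So $s_{\rm cut}$ is multiplied by at least $\gamma^3/2$. Every $\gamma$-sequence therefore has $\Omega(\ln(1/w))$ steps.

**Oscillation.** At a point with $r\ge1$, Lemmas 2 and 6 and (8) give
$$\max\{P^\dagger-P,\ |g_0^\dagger-g_0|\}\le\tfrac1{100}\max\{5P,1\}.$$
Since $P^\dagger\ge1$, this forces $P\ge0.9$. Consequently $Z\le5P$ and $|g_0^\dagger-g_0|\le P/10$. Moreover
$$\mu_j\xi_j\le5\epsilon P\le4^{-\ell}P/16,$$
so Lemma 3 applies.

Mark the first points of the path at which $\frac12\ln r$ equals $2^k-2,\,2^k-4,\dots,2$. They occur in this order. Call the part of the path between the first and last marks the **window**. Throughout the window $r\ge1$.

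At consecutive marks, $g_0/P$ is alternately at least $1/2$ and at most $-1/2$. Between two such marks it therefore visits, in order, the $2^{\ell-2}+1$ points of $[-\frac12,\frac12]$ where $\tau^{\ell-1}=\pm1$.

Let $s'$ and $s''$ be the entries of $s$ belonging to the last tent pair. By Lemma 3, at these visits the ratio $s'/s''$ is alternately at least $3$ and at most $1/3$. The number of alternations in the window is at least
$$(2^{k-1}-2)\,2^{\ell-2}\ge V:=2^{k+\ell-4}.$$
The difference $s'-s''$ is affine along each step, so each step accounts for at most one change of sign. Hence there are at least $V$ steps. With (8), this proves part 2.

**Damped steps.** Let $K$ steps meet the window. A damped step multiplies $\lambda$ by $1-\alpha$. Applying (14) at the two ends of the window shows that these steps satisfy
$$\sum\alpha\le3\ln R+2.$$

Let $\phi(a)=a-1-\ln a\ge0$, and let a superscript $+$ denote the value after a step. For each column, (4) gives
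$$\phi\Big(\frac{x_j^+}{x_j}\Big)+\phi\Big(\frac{s_j^+}{s_j}\Big)=\alpha\Big(\frac w{x_js_j}-1\Big)-\ln\frac{x_j^+s_j^+}{x_js_j}.$$
The last term telescopes over the $K$ steps. Therefore
$$\sum\phi(s_j^+/s_j)\le W:=\frac{3\ln R+2}\gamma+2\ln\frac1\gamma=O(2^k).$$

We have $|\ln a|\le\phi(a)+\sqrt{2\phi(a)}$. Indeed, $\phi(a)\ge(\ln a)^2/2$ for $a\ge1$, and $\phi(a)\ge(1-a)^2/2$ for $a\le1$. Each slack is monotone along a step. So the total variation of $\ln s_j$ in the window is at most $W+\sqrt{2KW}$.

Each alternation changes $\ln(s'/s'')$ by more than $2$. Hence one of $\ln s'$, $\ln s''$ has total variation at least $V$. Since $\ell$ is large, $V\ge2W$. It follows that
$$K\ge\frac{V^2}{8W}=\Omega(2^k4^\ell).$$
With (8), this proves part 3. ∎

### The example occurs in a run

The algorithm in [7] starts at level 1. At each approximate center it looks for a column with $a_j^Ty>c_jt$; we take this search to range over the columns not yet added. If it finds none, it multiplies the level by $\beta$.

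**Theorem 3** *The program in Theorem 2 can be chosen so that the cut is reported at every approximate center for the old columns at level $w$, and at none at a level in $[2w,1]$. Hence a run with $\beta\le1/2$ that starts from the old columns and visits level $w$ must perform the recentering of Theorem 2.*

*Proof.* Replace $c$ by $c+A^Ty^\circ$, for a fixed $y^\circ$. Solutions of (1) correspond under $y\mapsto y+Ty^\circ$, with $z$, $\sigma$, $\lambda$ and $v$ unchanged. So Theorem 2 still holds.

Choose $y^\circ$ so that $c_{\rm cut}=1+0.7\vartheta(R-1)/w$. At level $w'$, the cut is reported exactly when
$$v>w'(c_{\rm cut}-1)=0.7\,\vartheta(R-1)\,w'/w.$$
This holds at $w'=w$ by (13). Formula (12) is valid at every level, so Lemma 4 always gives $v\le1.1\vartheta(R-1)$. The test therefore fails for $w'\ge2w$. ∎

## 7 Conclusions

- Within a wide neighborhood, the deep cut restart of [7] admits **no constant bound** on the number of Newton steps.
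- For one cut, in the range of Theorem 2, Rule A is **optimal up to a constant factor** among damped rules in that neighborhood. Rule B is optimal among all choices of the two weights.
- The homogeneous model **limits the cost of depth**. Identity (3) keeps $\lambda f$ below $3N$ however deep the cuts are, and this is why the growth becomes logarithmic.
- The lower bounds do not cover iterates that leave every fixed wide neighborhood, or methods that change $w$ while recentering. We have not shown that the factors $p$ and $\sqrt p$ in Theorem 1 are necessary.
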